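\documentclass[a4paper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\di}{\,\mathrm{d}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NF}{N_{\mathrm{FNN}}}
\newcommand{\NC}{N_{\mathrm{CNN}}}

\title[A short proof of the sampling lower bound for i-ResNets]{A short proof of the sampling lower bound for invertible residual neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Li, Grohs and Petersen showed that no randomized algorithm can learn an invertible residual neural network on $[0,1]^d$ from $m$ point samples with a worst-case $L^p$ error of smaller order than $m^{-1/d-1/p}$. This holds for feedforward and for convolutional residual blocks.

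We give one short, self-contained proof for both architectures, under the same hypotheses and with a better constant. It consists of an explicit formula for a perturbation and one counting inequality. The same inequality determines the optimal uniform error up to factors that do not depend on the dimension.
\end{abstract}
\maketitle

\section{Introduction}\label{se:intro}

A function can be represented by a small neural network and still be hard to identify from its values. Grohs and Voigtlaender \cite{GV} proved sampling lower bounds for ReLU approximation spaces, and Berner, Grohs and Voigtlaender \cite{BGV} did so for feedforward ReLU networks of a fixed architecture. In the uniform norm, the number of samples required is exponential in the input dimension $d$.

Li, Grohs and Petersen \cite{LGP} asked whether invertible residual neural networks (i-ResNets) \cite{BGCDJ} escape this obstruction, and showed that they do not. They compose a fixed bi-Lipschitz map $f$ with one unknown residual block and bound the optimal $L^p$ error from $m$ samples below by $Cm^{-1/d-1/p}$. The block may be feedforward \cite[Theorem 21]{LGP} or convolutional \cite[Theorem 23]{LGP}. The two theorems are proved separately, using seven lemmas, a corollary, and a theorem of Petersen and Voigtlaender \cite{PV} that converts feedforward networks into convolutional ones.

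In this manuscript we prove both theorems at once (Theorem \ref{thm:main}) from two short lemmas, without quoting any result. We still hide a small bump between the sample points, but three choices remove most of the work.
\begin{enumerate}[label=(\alph*)]
\item \emph{The bump is a function of a distance.} Its support, height and Lipschitz constant then follow from the triangle inequality, and no lemmas about a hat function are needed. One formula covers both architectures and displays the convolution kernels, so the conversion theorem is not needed either.
\item \emph{The grid lies in the domain of $f$.} In \cite{LGP} it lies in the range, which must therefore be shown to contain a cube. This is deduced there from a statement about invertible maps of all of $\R^d$; for a map given only on $[0,1]^d$, the usual justification is Brouwer's invariance of domain. We use only the two Lipschitz inequalities.
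\item \emph{Every perturbed function is compared with $f$ itself, by an inequality that is affine in the number of samples.} Such an inequality can be integrated as it stands. This removes the pairs of bumps with opposite signs and the truncation of the sample number by Markov's inequality.
\end{enumerate}
As a by-product, we obtain a lower bound in the uniform norm whose constant does not depend on $d$ (Corollary \ref{cor:uniform}).

The individual devices are known. Averaging over disjoint bumps goes back to Bakhvalov \cite{B}; see also \cite{No}. Counting the perturbations that are noticed during the run on one reference input is the idea of Nisan's block sensitivity bound for randomized decision trees \cite{Ni}. Our bump is the pyramid, whose representation with two hidden layers is noted by Ongie, Willett, Soudry and Srebro \cite[Example 5]{OWSS}. Placing shifted copies of a bump in the output coordinates is taken from \cite{LGP}, which follows \cite{PV}.

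The closest earlier simplification that we know is due to Grohs, Lanthaler and Trautner \cite{GLT}, who treat approximation spaces by placing one hat function at a uniformly random point. Their outline also compares a bump with the unperturbed function. Their proof takes both the hat function and the reduction from random to deterministic algorithms from \cite{GV}, and it is formulated for algorithms that are jointly measurable in the seed and the target. The argument below uses neither these two lemmas nor this assumption.

Section \ref{se:i-ResNets} fixes the network classes, and Section \ref{se:pyramid} shows that they contain the pyramid. Section \ref{se:curse} proves the lower bounds. Section \ref{se:summary} closes with a summary and some questions.

The following notation is used throughout.
\begin{itemize}
\item $d\in\N$, $\Omega=[0,1]^d$, and $\sigma(t)=\max\{0,t\}$, applied to vectors coordinatewise.
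\item Vectors in $\R^d$ are rows, with indices read modulo $d$. The unit vectors are $e_i$, and $\vec 1=(1,\dots,1)$.
\item $\id$ is the identity map, $I$ is the identity matrix, and $R$ is the cyclic shift matrix given by $(yR)_i=y_{i+1}$. Thus $R^d=I$.
\item $\|y\|_*=\frac1d\sum_{i=1}^d|y_i|$, so that $\frac1d\|y\|_\infty\le\|y\|_*\le\|y\|_\infty$. Lipschitz constants $\Lip(\cdot)$ refer to $\|\cdot\|_\infty$.
\item For $1\le p\le\infty$, the space $L^p=L^p(\Omega,\R^d)$ is normed by letting $\|g\|_{L^p}$ be the usual $L^p(\Omega)$-norm of $x\mapsto\|g(x)\|_\infty$. We set $1/\infty=0$.
\end{itemize}

\section{Invertible residual neural networks}\label{se:i-ResNets}

We use the layers and the network classes of \cite{LGP}.

\begin{definition}[Layers]
Let $\rho:\R\to\R$ be an activation function and $b\in\R^{n_2}$ a bias. The feedforward layer with weight matrix $W\in\R^{n_2\times n_1}$ maps $y\in\R^{n_1}$ to $\rho(yW^{\top}+b)$. The convolutional layer with kernels $\kappa_{i,j}\in\R^d$ maps $n_1$ channels $y_{(1)},\dots,y_{(n_1)}\in\R^d$ to the $n_2$ channels
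\[
\rho\Big(\sum_{i=1}^{n_1}\kappa_{i,j}*y_{(i)}+b_j\vec 1\Big),\quad j=1,\dots,n_2,
\qquad\text{where }(\kappa*y)_k=\sum_{\ell=1}^d\kappa_{k-\ell}\,y_\ell .
\]
\end{definition}

\begin{definition}[Residual functions]\label{def:classes}
Consider maps $\mathcal N:\R^d\to\R^d$ with $\Lip(\mathcal N)<1$ that consist of two layers with activation $\sigma$ followed by one layer with activation $\id$.
\begin{enumerate}[label=(\alph*)]
\item $\NF$ is the set of such maps built from feedforward layers, with dimensions $(d,2d,1,d)$ and all entries of the weight matrices in $[-1,1]$.
\item $\NC$ is the set of such maps built from convolutional layers, with channel numbers $(1,2d,1,1)$ and all entries of the kernels in $[-1,1]$.
\end{enumerate}
\end{definition}

Since $\mathcal N$ is a contraction, the residual block $\mathcal N+\id$ is invertible. It is called an i-ResNet block in case (a) and an i-Conv-ResNet block in case (b). For $N\in\{\NF,\NC\}$ and a continuous map $f:\Omega\to\R^d$, the functions to be learned form the set
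\[
U(N,f)=\{(\mathcal N+\id)\circ f\mid \mathcal N\in N\}.
\]
One may think of $f$ as the earlier blocks of the network. Setting all parameters to zero shows that $f\in U(N,f)$.

\section{The pyramid function for the ResNet block}\label{se:pyramid}

The perturbations for the two architectures differ only in the choice of a matrix $T$.

\begin{definition}[The pyramid function]\label{def:pyramid}
For $T\in\{I,R\}$, $z\in\R^d$ and $r>0$, define $H^T_{z,r}:\R^d\to\R^d$ by
\[
H^T_{z,r}(y)_j=\tfrac12\,\sigma\big(r-\|yT^j-z\|_*\big),\qquad j=1,\dots,d.
\]
\end{definition}

In both cases $T^d=I$, so the last coordinate is $\frac12\sigma(r-\|y-z\|_*)$.

\begin{lemma}\label{lem:network}
For all $z\in\R^d$ and $r>0$, we have $H^I_{z,r}\in\NF$ and $H^R_{z,r}\in\NC$.
\end{lemma}

\begin{proof}
The function $\sigma$ is $1$-Lipschitz and $\|yT^j\|_*\le\|y\|_\infty$, so $\Lip(H^T_{z,r})\le\frac12$. From $|t|=\sigma(t)+\sigma(-t)$ we get
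\[
H^I_{z,r}(y)=\sigma\Big(r-\frac1d\sum_{i=1}^d\sum_{v=\pm1}\sigma(vy_i-vz_i)\Big)\cdot\tfrac12\vec 1 .
\]
Since $(yR^j)_i=y_{i+j}=(e_{-i}*y)_j$ and convolution with $e_0$ is the identity, we get in the same way
\[
H^R_{z,r}(y)=\frac{e_0}{2}*\sigma\Big(r\vec 1-\sum_{i=1}^d\sum_{v=\pm1}\frac{e_0}{d}*\sigma\big(ve_{-i}*y-vz_i\vec 1\big)\Big).
\]
These are networks of the required shapes: the pairs $(i,v)$ index the $2d$ neurons or channels, and all weights and kernel entries lie in $\{0,\pm1,-\frac1d,\frac12\}$.
\end{proof}

\section{Lower bounds in terms of the number of samples}\label{se:curse}

We use the notions of algorithm and error from \cite{LGP}. As in \cite{BGV}, the sample points may also be chosen adaptively, which only strengthens a lower bound. Let $U$ be a set of continuous maps $\Omega\to\R^d$.

\begin{definition}[Deterministic algorithms]
A deterministic algorithm with $n$ samples is a map $A:U\to L^p$ that evaluates its input at $n$ points of $\Omega$, each determined by the values seen before it, and returns an element of $L^p$ determined by these points and values.
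\end{definition}

In particular, if $u$ agrees with $f$ at the points that $A$ queries on input $f$, then the two runs coincide step by step, and $A(u)=A(f)$.

\begin{definition}[Random algorithms and optimal error]
A random algorithm with $m$ samples on average consists of a probability space $(S,\mathcal F,\mathbb P)$, a measurable map $\mathbf m:S\to\N$ with $\int_S\mathbf m\di\mathbb P\le m$, and a deterministic algorithm $A_s$ with $\mathbf m(s)$ samples for each $s\in S$. Its error is
\begin{equation}\label{eq:error}
E=\sup_{u\in U}\int_S\|u-A_s(u)\|_{L^p}\di\mathbb P(s),
\end{equation}
where the integrand is assumed to be measurable for each $u$. The optimal error $\err_m^{MC}(U,L^p)$ is the infimum of $E$ over all such algorithms.
\end{definition}

The next lemma rests on the fact that one sample can detect at most $d$ pyramids with separated centers.

\begin{lemma}\label{lem:count}
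Let $m\in\N$, $1\le p\le\infty$ and $r>0$. Let $(N,T)$ be $(\NF,I)$ or $(\NC,R)$, and let $f:\Omega\to\R^d$ be continuous. Suppose that $\Gamma\subset\Omega$ is finite, that $\#\Gamma\ge 2dm$, and that $\|f(\xi)-f(\xi')\|_*\ge2r$ for all distinct $\xi,\xi'\in\Gamma$. Then
\[
\err_m^{MC}\big(U(N,f),L^p\big)\ge\frac{\delta}{4},
\qquad\text{where }\delta=\min_{\xi\in\Gamma}\big\|H^T_{f(\xi),r}\circ f\big\|_{L^p}.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:network}, the functions $u_\xi=f+H^T_{f(\xi),r}\circ f$ belong to $U(N,f)$, as does $f$. Let $x\in\Omega$. If $u_\xi(x)\ne f(x)$, then $\|f(x)T^j-f(\xi)\|_*<r$ for some $j\in\{1,\dots,d\}$. By the triangle inequality, each $j$ admits at most one such $\xi\in\Gamma$. Hence at most $d$ of the $u_\xi$ differ from $f$ at $x$.

Take a random algorithm with error $E$, fix $s\in S$, and run $A_s$ on $f$. All but at most $d\,\mathbf m(s)$ of the $u_\xi$ agree with $f$ at every queried point. For these, $A_s(u_\xi)=A_s(f)$, so the errors on $u_\xi$ and on $f$ add up to at least $\|u_\xi-f\|_{L^p}\ge\delta$. Therefore, for every $s\in S$,
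\begin{equation}\label{eq:count}
\sum_{\xi\in\Gamma}\Big(\|u_\xi-A_s(u_\xi)\|_{L^p}+\|f-A_s(f)\|_{L^p}\Big)\ge\big(\#\Gamma-d\,\mathbf m(s)\big)\,\delta .
\end{equation}
Integrating over $s$ and using \eqref{eq:error} gives $2E\cdot\#\Gamma\ge(\#\Gamma-dm)\,\delta\ge\frac12\delta\cdot\#\Gamma$.
\end{proof}

\subsection{The case of i-ResNet and i-Conv-ResNet}
The following statement comprises Theorems 21 and 23 of \cite{LGP}.

\begin{theorem}\label{thm:main}
Let $d,m\in\N$, $1\le p\le\infty$ and $N\in\{\NF,\NC\}$. Let $f:\Omega\to f(\Omega)\subset\R^d$ be bi-Lipschitz, with $\Lip(f)\le C_1$ and $\Lip(f^{-1})\le C_2$. Then
\[
\err_m^{MC}\big(U(N,f),L^p\big)\ge C\,m^{-\frac1d-\frac1p},
\qquad\text{where } C=\frac{(6dC_1C_2)^{-d/p}}{96\,d\,C_2}.
\]
\end{theorem}

\begin{proof}
Let $k=\lceil 2m^{1/d}\rceil$ and $r=1/(2dC_2k)$. Divide $\Omega$ into $k^d\ge2^dm\ge2dm$ cubes of side $1/k$, and let $\Gamma$ be the set of their midpoints. For distinct $\xi,\xi'\in\Gamma$,
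\[
\|f(\xi)-f(\xi')\|_*\ge\frac{\|\xi-\xi'\|_\infty}{dC_2}\ge2r,
\]
so Lemma \ref{lem:count} applies.

The cube with center $\xi\in\Gamma$ and side $r/C_1$ lies in $\Omega$, because $C_1C_2\ge1$ gives $r/C_1\le1/k$. For $x$ in this cube we have $\|f(x)-f(\xi)\|_*\le r/2$, so the last coordinate of $H^T_{f(\xi),r}(f(x))$ is at least $r/4$. Hence
\[
\err_m^{MC}\big(U(N,f),L^p\big)\ge\frac\delta4\ge\frac{r}{16}\Big(\frac{r}{C_1}\Big)^{d/p}.
\]
Finally, $k\le3m^{1/d}$ gives $r\ge m^{-1/d}/(6dC_2)$, and the claim follows.
\end{proof}

\begin{remark}
The constant produced by the proof of \cite[Theorem 21]{LGP} is
\[
3^{-\frac1d-\frac1p}\,\frac{(4dC_1C_2)^{-d/p}}{288\cdot2^d\,d\,C_2},
\]
and the one for convolutional blocks is no larger. The constant in Theorem \ref{thm:main} exceeds it by a factor of at least $3(4/3)^d$. If the condition $\Lip(\mathcal N)<1$ is imposed in another norm, it suffices to replace the factor $\frac12$ in Definition \ref{def:pyramid} by a smaller one, which changes only $C$.
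\end{remark}

\subsection{The case of the uniform norm}
The main theorem is now proved. We add a second application of Lemma \ref{lem:count}, in which the standard volume bound for a maximal separated set replaces the grid. The accompanying upper bound is piecewise constant interpolation, as in \cite{BGV}.

\begin{corollary}\label{cor:uniform}
Under the assumptions of Theorem \ref{thm:main},
\[
\frac{1}{192\,C_2}\,m^{-\frac1d}\le\err_m^{MC}\big(U(N,f),L^\infty\big)\le C_1\,m^{-\frac1d}.
\]
\end{corollary}

\begin{proof}
Let $r=m^{-1/d}/(24C_2)$, and let $\Gamma\subset\Omega$ be maximal subject to $\|f(\xi)-f(\xi')\|_*\ge2r$ for distinct $\xi,\xi'\in\Gamma$. This set is finite because $f(\Omega)$ is compact. By maximality, the $\|\cdot\|_*$-balls of radius $2r$ around the points $f(\xi)$ cover $f(\Omega)$. Each has volume $(4dr)^d/d!\le(12r)^d$, since $d^d/d!\le\exp(d)\le3^d$.

The preimage under $f$ of an axis-parallel cube of side $t$ lies in a cube of side $C_2t$. Covering $f(\Omega)$ by cubes therefore shows that $\vol(\Omega)\le C_2^d\vol(f(\Omega))$. Consequently,
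\[
1\le C_2^d\,(12r)^d\,\#\Gamma=\frac{\#\Gamma}{2^dm},
\]
so $\#\Gamma\ge2dm$. The last coordinate of the continuous function $H^T_{f(\xi),r}\circ f$ equals $r/2$ at $\xi$. Lemma \ref{lem:count} now gives the lower bound $r/8$, as claimed.

For the upper bound, let $k=\lfloor m^{1/d}\rfloor\ge\frac12m^{1/d}$ and partition $\Omega$ into $k^d\le m$ cubes of side $1/k$. Sample $u\in U(N,f)$ at their midpoints, and return $f+u(\xi)-f(\xi)$ on the cube with midpoint $\xi$. Since $u-f=\mathcal N\circ f$ is $C_1$-Lipschitz, the error is at most $C_1/(2k)\le C_1m^{-1/d}$.
\end{proof}

\begin{remark}
For $f=\id$, an algorithm with uniform error $E\le1/384$ needs at least $2^d$ samples on average. Thus a single invertible block suffers from the curse of dimensionality at an accuracy that is fixed independently of $d$. This does not follow from the constant in \cite{LGP}, which tends to zero as $d$ grows.
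\end{remark}

\section{Summary and future work}\label{se:summary}

We proved the lower bound $Cm^{-1/d-1/p}$ of Li, Grohs and Petersen for i-ResNets and i-Conv-ResNets by a single argument. Both architectures realize the pyramid function, one sample detects at most $d$ separated pyramids, and the resulting inequality \eqref{eq:count} can be integrated over the randomness of the algorithm. For $p=\infty$, the bound of Corollary \ref{cor:uniform} is optimal up to the factor $192\,C_1C_2$.

Two questions are not addressed here.
\begin{enumerate}
\item How does the best constant in Theorem \ref{thm:main} depend on $d$ when $p<\infty$?
\item Which lower bounds hold for invertible blocks with analytic activation functions, where no nonzero residual function has compact support?
\end{enumerate}

\end{document}
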